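# A SHORT PROOF OF LOCAL CONVERGENCE FOR ASYNCHRONOUS NONLINEAR MULTISPLITTING RELAXATION METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the local convergence theorem of Memon, Chandio and Kazi for the asynchronous nonlinear multisplitting AOR method. As in their theorem, the splittings are continuously differentiable near the solution, the Jacobian there is an H-matrix, and the induced matrix splittings are compatible with its comparison matrix. One scalar inequality shows both that the inner equations are solvable and that relaxation reduces the error. No implicit function theorem, iteration matrix or Perron–Frobenius theory is needed. The argument also covers the AOR-Newton and AOR-Steffensen methods and, for small difference steps, the AOR-Chord method.

## 1. Introduction

We wish to approximate a solution $x^*$ of

$$F(x)=0,\qquad F:\Omega\subset\mathbb R^n\to\mathbb R^n. \tag{1.1}$$

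Let $J_1,\dots,J_\alpha$ be nonempty, possibly overlapping sets with union $\{1,\dots,n\}$. A *nonlinear multisplitting* of $F$ consists of pairs $(f^{(i)},E_i)$, $i=1,\dots,\alpha$, such that

(a) $f^{(i)}:\Omega\times\Omega\to\mathbb R^n$ and $f^{(i)}(x;x)=F(x)$ on $\Omega$;

(b) $E_i=\operatorname{diag}(e^{(i)}_1,\dots,e^{(i)}_n)\ge0$, with $e^{(i)}_m=0$ for $m\notin J_i$, and $\sum_iE_i=I$.

The notion is due to Frommer [1] and extends the matrix multisplittings of O'Leary and White [2]. Memon, Chandio and Kazi [3] gave local convergence theorems for two asynchronous accelerated overrelaxation (AOR) methods built on it. The same family of methods appears in Wang, Bai and Evans [4], and related models appear in [5]. We have not seen the full texts of these two papers, and we follow the formulation of [3].

The main proof in [3] has four stages. It constructs each processor's sweep by the implicit function theorem and then differentiates the sweep to obtain an AOR iteration matrix. It bounds that matrix using triangular inverses and a perturbed Perron vector. Finally, it handles asynchrony through products of weight matrices. The second method requires its own linearization. The general theory of asynchronous iterations [6, 7, 8] shortens the last stage, but it needs a contraction estimate as input, which is what the first three stages supply.

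Here we do without the derivative of the sweep altogether. After scaling, each residual is close to the error in its own coordinate, and each update subtracts a multiple of that residual. The resulting inequality (4.9) locates the inner roots, keeps the sweep inside one fixed cube, and gives the contraction for both methods. We obtain Theorems 1 and 2 of [3] in full, and their restriction $r\le\omega$ turns out not to be needed.

Several ingredients are well known. Row-by-row estimates are classical for diagonally dominant systems, and were developed for nonlinear ones by Moré [9] and Frommer [10]. The factor $|1-\tau|+\tau\theta$ belongs to the linear theory begun by Chazan and Miranker [11]. Its closest uses to ours are Vigna's weighted maximum norm analysis of SOR [12] and the variable-step Richardson iteration of Chow, Frommer and Szyld [13]. Lemma 1 is standard, and Lemma 2 is the nested-box argument of Bertsekas [7] adapted to overlapping weights. Our contribution is the direct reduction of the nonlinear multisplitting theorems, including solvability of the inner equations, to these elementary arguments.

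## 2. The Relaxation Methods

At time $p=0,1,2,\dots$, the processors in a nonempty set $J(p)\subset\{1,\dots,\alpha\}$ deliver results. Processor $i$ has worked from the iterate with index $s_i(p)$. For every $i$ we assume:

(a) $i\in J(p)$ for infinitely many $p$;

(b) $0\le s_i(p)\le p$;

(c) $s_i(p)\to\infty$ as $p\to\infty$.

Fix parameters $r\ge0$ and $\omega>0$. A *sweep* of processor $i$ from a vector $x$ starts with $u=y=x$ and visits the indices $m\in J_i$ in increasing order. At index $m$ it computes a number $\hat x_m$ and overwrites

$$u_m:=x_m+r(\hat x_m-x_m),\qquad y_m:=x_m+\omega(\hat x_m-x_m). \tag{2.1}$$

Its result is the final $y$. On arrival at index $m$, therefore,

$$u_j=x_j\quad\text{unless } j\in J_i \text{ and } j<m. \tag{2.2}$$

If $y^{i,p}$ is the result of processor $i$'s sweep from $x^{s_i(p)}$, the next iterate is

$$x^{p+1}=\sum_{i\in J(p)}E_i\,y^{i,p}+\sum_{i\notin J(p)}E_i\,x^p. \tag{2.3}$$

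The two methods differ only in the choice of $\hat x_m$.

**Method-I.** Take for $\hat x_m$ the zero near $x_m^*$ of

$$\varphi(\xi)=f^{(i)}_m(x;\,u_1,\dots,u_{m-1},\xi,u_{m+1},\dots,u_n). \tag{2.4}$$

**Method-II.** Given an approximation $H^{(i)}_{mm}$ to $\partial f^{(i)}_m/\partial u_m$, take

$$\hat x_m=x_m-\frac{f^{(i)}_m(x;u)}{H^{(i)}_{mm}(x;u)}. \tag{2.5}$$

These are the iterations analysed in [3, (4.6), (4.13), (5.1)–(5.3)]. Formula (2.4) of [3] is printed with unrelaxed values in the earlier coordinates. That reading is the case $r=1$ above, which our theorems also cover.

## 3. Preliminaries

Absolute values and inequalities are taken entrywise. We write $\|\cdot\|$ for the maximum norm, $\rho(\cdot)$ for the spectral radius, and $\mathbf 1=(1,\dots,1)^T$.

Let $A=D-B$, where $D$ is the diagonal part of $A$. Then $A$ is an *H-matrix* if its comparison matrix $\langle A\rangle=|D|-|B|$ has a nonnegative inverse. In that case $w=\langle A\rangle^{-1}\mathbf 1\ge0$ satisfies $|D|w=|B|w+\mathbf 1$. Hence $D$ is invertible, $w>0$ and $|D|^{-1}|B|w<w$, so that $\rho(|D|^{-1}|B|)<1$.

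**Lemma 1:** *If $T\ge0$ and $\theta>\rho(T)$, then $Tv<\theta v$ for some $v>0$.*

**Proof:** The convergent series $v=\sum_{k\ge0}(T/\theta)^k\mathbf 1$ satisfies $v\ge\mathbf 1$ and $Tv=\theta(v-\mathbf 1)$. ∎

**Lemma 2:** *Let $\delta>0$ and $0\le q<1$. Suppose that, for each $i$, every sweep of processor $i$ from a vector $x$ with $\|x\|\le\delta$ is well defined and gives*

$$|y_m|\le q\|x\|,\qquad m\in J_i. \tag{3.1}$$

*If $\|x^0\|\le\delta$, then the iterates (2.3) are well defined, satisfy $\|x^p\|\le\|x^0\|$, and tend to $0$.*

**Proof:** Let $\eta$ be the least positive weight $e^{(i)}_m$, and put $\gamma=1-\eta(1-q)\in[0,1)$. Call $m$ *active* at time $p$ if $e_m^{(i)}>0$ for some $i\in J(p)$. If $x^p$ and all $x^{s_i(p)}$ have norm at most $t\le\delta$, then

$$|x_m^{p+1}|\le\gamma t\ \text{ if $m$ is active},\qquad x_m^{p+1}=x_m^p\ \text{ otherwise}. \tag{3.2}$$

Indeed, in the active case $x_m^{p+1}$ is a convex combination of numbers in $[-t,t]$, one of which lies in $[-qt,qt]$ and has weight at least $\eta$.

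By (3.2) and induction, all iterates exist and have norm at most $\|x^0\|$. Now suppose that $\|x^p\|\le t\le\delta$ for all large $p$. Since $s_i(p)\to\infty$, (3.2) holds from some time on. Each $m$ is active at some later time, and after that $|x_m^p|\le\gamma t$ permanently. Thus $\|x^p\|\le\gamma t$ for all large $p$. Applying this to $t=\gamma^k\|x^0\|$, $k=0,1,\dots$, gives $x^p\to0$. ∎

## 4. Convergence of Method-I

Suppose that each $f^{(i)}$ is differentiable at $(x^*;x^*)$. Write

$$A=F'(x^*)=(a_{mj})=D-B,\qquad \partial_2f^{(i)}(x^*;x^*)=(b^{(i)}_{mj})=D_i-L_i-U_i,$$

and $C_i=-\partial_1f^{(i)}(x^*;x^*)$. Here $\partial_1,\partial_2$ are the derivatives in the two vector arguments, and $D,D_i$ are the diagonal parts. The $(m,j)$ entry of $L_i$ is $-b^{(i)}_{mj}$ if $m,j\in J_i$ and $j<m$, and is zero otherwise. The chain rule gives

$$A=\partial_1f^{(i)}(x^*;x^*)+\partial_2f^{(i)}(x^*;x^*)=D_i-L_i-(U_i+C_i). \tag{4.1}$$

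**Theorem 1:** *Let $F(x^*)=0$, and let $(f^{(i)},E_i)$, $i=1,\dots,\alpha$, be a nonlinear multisplitting of $F$ with every $f^{(i)}$ continuously differentiable near $(x^*;x^*)$. Assume that $A$ is an H-matrix and that*

$$\langle A\rangle=|D_i|-|L_i|-|U_i+C_i|,\qquad i=1,\dots,\alpha. \tag{4.2}$$

*Put $\rho=\rho(|D|^{-1}|B|)$, and let*

$$0\le r<\frac2{1+\rho},\qquad 0<\omega<\frac2{1+\rho}. \tag{4.3}$$

*Then $x^*$ has a neighbourhood $N=N_1\times\dots\times N_n$, a product of intervals, such that for every $x^0\in N$ and every schedule satisfying (a)–(c) of Section 2, Method-I is well defined and converges to $x^*$. Here $\hat x_m$ is the unique zero of (2.4) in $N_m$.*

The range (4.3) contains the range $0<r\le\omega<2/(1+\rho)$ of [3, Theorem 1].

**Proof:** Put $\mu=\max\{1,r,\omega\}$. Since $\mu(1+\rho)<2$, we can fix $\theta\in(\rho,1)$ and $c\in(0,1)$ with

$$\mu(1+\theta)<2c. \tag{4.4}$$

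Since $U_i+C_i=D_i-L_i-A$, reading (4.2) entry by entry gives

$$|b^{(i)}_{mm}|=|a_{mm}|+|b^{(i)}_{mm}-a_{mm}|,\qquad |a_{mj}|=|a_{mj}-b^{(i)}_{mj}|+|b^{(i)}_{mj}|\quad(m,j\in J_i,\ j<m). \tag{4.5}$$

**Part I: Scaling.** By Lemma 1, choose $v>0$ with $|D|^{-1}|B|v<\theta v$, and let $V=\operatorname{diag}(v)$. Replace $f^{(i)}(x;u)$ by

$$(DV)^{-1}f^{(i)}(x^*+Vx;\ x^*+Vu).$$

This shifts and rescales each coordinate and multiplies each equation by a nonzero constant, so the method is the same in the new coordinates. Both $a_{mj}$ and $b^{(i)}_{mj}$ are multiplied by $v_j/(a_{mm}v_m)$, so (4.5) is preserved. We may therefore assume

$$x^*=0,\qquad a_{mm}=1,\qquad \sum_{j\ne m}|a_{mj}|<\theta\quad\text{for all } m. \tag{4.6}$$

**Part II: The residual.** Let $m\in J_i$, and let $x,u$ satisfy (2.2) and $\|x\|,\|u\|\le t$. By differentiability and (4.1),

$$f^{(i)}_m(x;u)=\sum_j\Big[(a_{mj}-b^{(i)}_{mj})x_j+b^{(i)}_{mj}u_j\Big]+o(t)\qquad(t\to0).$$

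The term with $j=m$ equals $x_m$. Every other term has modulus at most $|a_{mj}|t$, because either $u_j=x_j$ or the second identity in (4.5) applies. The strict inequality in (4.6) absorbs the remainder. Hence there is $\delta>0$ such that, for all such $i,m,x,u$,

$$|f^{(i)}_m(x;u)-x_m|\le\theta t\qquad\text{whenever } t\le\delta. \tag{4.7}$$

The first identity in (4.5), with $a_{mm}=1$, forces $b^{(i)}_{mm}\ge1>c$. Fix $K>\max_{i,m}b^{(i)}_{mm}$. By continuity, we can decrease $\delta$ so that also

$$c\le\frac{\partial f^{(i)}_m}{\partial u_m}(x;u)\le K\qquad\text{for all } i,m \text{ and all } \|x\|,\|u\|\le\delta. \tag{4.8}$$

**Part III: The sweep.** Define

$$\kappa(\tau)=|1-\tau|+\tau\theta=\max\{1-\tau(1-\theta),\ \tau(1+\theta)-1\}.$$

Then $\kappa(0)=1$, and $\kappa<1$ on $(0,\mu/c]$ by (4.4). In particular, the maximum $q$ of $\kappa$ on $[\omega/K,\omega/c]$ is less than $1$.

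Consider a sweep from $x$, with $t=\|x\|\le\delta$. Suppose that $\|u\|\le t$ on arrival at index $m$, as is true at the first index. Put $g=f_m^{(i)}(x;u)=\varphi(x_m)$. By (4.7),

$$|x_m-\tau g|=|(1-\tau)x_m+\tau(x_m-g)|\le\kappa(\tau)\,t\le t,\qquad 0\le\tau\le\mu/c. \tag{4.9}$$

Taking $\tau=1/c$ shows that $x_m-g/c$ lies in $[-\delta,\delta]$. On this interval $c\le\varphi'\le K$, by (4.8). The mean value theorem gives, for some $\zeta$ in the interval,

$$\varphi(x_m)\,\varphi(x_m-g/c)=g^2\big(1-\varphi'(\zeta)/c\big)\le0.$$

So $\varphi$ has a zero $\hat x_m$ in $[-\delta,\delta]$, and it is unique there because $\varphi'>0$. Applying the mean value theorem between $x_m$ and $\hat x_m$, we get

$$\hat x_m=x_m-g/h\qquad\text{for some } h\in[c,K]. \tag{4.10}$$

The updates (2.1) are therefore

$$u_m=x_m-(r/h)\,g,\qquad y_m=x_m-(\omega/h)\,g.$$

With $\tau=r/h$, (4.9) gives $|u_m|\le t$, so the induction continues to the next index. With $\tau=\omega/h$, it gives $|y_m|\le qt$.

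Thus the sweep is well defined and satisfies (3.1). Lemma 2 proves the theorem, with $N=\{x:|x-x^*|\le\delta v\}$ in the original coordinates. ∎

## 5. Convergence of Method-II

**Theorem 2:** *Keep the hypotheses of Theorem 1. Suppose also that each $H^{(i)}_{mm}$ is defined near $(x^*;x^*)$, is continuous at that point, and satisfies*

$$H^{(i)}_{mm}(x^*;x^*)=b^{(i)}_{mm}. \tag{5.1}$$

*Then $x^*$ has a neighbourhood $N$ such that, for every $x^0\in N$ and every schedule satisfying (a)–(c) of Section 2, Method-II is well defined and converges to $x^*$.*

This contains [3, Theorem 2], where $H^{(i)}$ is also required to be continuously differentiable.

**Proof:** Scale as in Part I, dividing $H^{(i)}_{mm}$ by the original $a_{mm}$. This preserves (2.5) and (5.1). In Part II, decrease $\delta$ so that $c\le H^{(i)}_{mm}(x;u)\le K$ for $\|x\|,\|u\|\le\delta$. Then (4.10) holds by the definition of Method-II, and the rest of Part III applies unchanged. ∎

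Three remarks complete the comparison with [3].

**Remark I:** The Newton, Steffensen and Chord versions of Method-II all use

$$H^{(i)}_{mm}=\int_0^1\varphi'(x_m+s\sigma)\,ds,$$

with $\sigma=0$, $\sigma=f^{(i)}_m(x;u)$, and $\sigma$ a prescribed difference step, respectively. Theorem 2 applies directly to the first two. Its proof uses only the scaled bounds $c\le H^{(i)}_{mm}\le K$. It therefore also covers the Chord version with steps that vary from sweep to sweep, provided they are uniformly small enough.

**Remark II:** Suppose in addition that $p-s_i(p)\le d$ for all $i,p$, and that each processor occurs in every $\ell$ consecutive sets $J(p)$. The passage from $t$ to $\gamma t$ in Lemma 2 then takes at most $d+\ell$ steps. In both theorems we obtain

$$\|V^{-1}(x^p-x^*)\|\le\gamma^{\lfloor p/(d+\ell)\rfloor}\,\|V^{-1}(x^0-x^*)\|,\qquad \gamma=1-\eta(1-q).$$

**Remark III:** Hypothesis (4.2) allows $D_i\ne D$, and in that case the intermediate estimate (4.22) of [3] can fail. For example, take $n=\alpha=1$, $f^{(1)}(x;u)=2u-x$ and $r=\omega=1$. The sweep is $x\mapsto x/2$, whereas that estimate would bound the factor $1/2$ by every small $\varepsilon>0$. The proof above includes the case $D_i\ne D$, since a larger $b^{(i)}_{mm}$ only shortens the step in (4.10).

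## References

1. Frommer, A. (1989) Parallel nonlinear multisplitting methods, Numer. Math., 56: 269–282.
2. O'Leary, D.P. and White, R.E. (1985) Multi-splittings of matrices and parallel solution of linear systems, SIAM J. Alg. Disc. Meth., 6: 630–640.
3. Memon, R.A., Chandio, M.S. and Kazi, A.A.G. (1994) An asynchronous parallel nonlinear multispliting relaxation methods, Sindh Univ. Res. Jour. (Sci. Ser.), 26(1): 145–164.
4. Wang, D., Bai, Z.Z. and Evans, D.J. (1994) A class of asynchronous parallel nonlinear multisplitting relaxation methods, Parallel Algorithms Appl., 2: 209–228.
5. Bai, Z.Z., Wang, D. and Evans, D.J. (1995) Models of asynchronous parallel nonlinear multisplitting relaxed iterations, J. Comput. Math., 13: 369–386.
6. El Tarazi, M.N. (1982) Some convergence results for asynchronous algorithms, Numer. Math., 39: 325–340.
7. Bertsekas, D.P. (1983) Distributed asynchronous computation of fixed points, Math. Programming, 27: 107–120.
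8. Frommer, A. and Szyld, D.B. (2000) On asynchronous iterations, J. Comput. Appl. Math., 123: 201–216.
9. Moré, J.J. (1972) Nonlinear generalizations of matrix diagonal dominance with application to Gauss–Seidel iterations, SIAM J. Numer. Anal., 9: 357–378.
10. Frommer, A. (1991) Generalized nonlinear diagonal dominance and applications to asynchronous iterative methods, J. Comput. Appl. Math., 38: 105–124.
11. Chazan, D. and Miranker, W. (1969) Chaotic relaxation, Linear Algebra Appl., 2: 199–222.
12. Vigna, S. (2014) Supremum-norm convergence for step-asynchronous successive overrelaxation on M-matrices, arXiv:1404.3327.
13. Chow, E., Frommer, A. and Szyld, D.B. (2020) Asynchronous Richardson iterations: theory and practice, arXiv:2009.02015.
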